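# Sharp Convergence Exponents for Improved Relaxed CQ Methods with Smooth Constraints and a Slater Point for $C$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li [*Improved relaxed CQ methods for solving the split feasibility problem*, Advanced Modeling and Optimization **13** (2011)] proved that two relaxed CQ methods converge on every solvable split feasibility problem. The usual analysis gives a best residual of order $o(k^{-1/2})$ after $k$ iterations. Suppose that the functions defining $C$ and $Q$ have locally Lipschitz gradients and that the inequality defining $C$ has a Slater point. We prove that the same methods, with the self-adaptive step length of that paper, then have best residual $o(1/k)$. No regularity condition linking the two sets is needed. Under an additional Hölder error bound of exponent $\lambda\in(0,1)$, the iterates converge at the rate $O(k^{-\lambda/(1-\lambda)})$, which doubles the usual exponent. A new explicit step length has the same guarantees. It also gives residual $o(1/k)$ at the last iterate if the second constraint is strictly feasible on its own. Examples show that no admissible step lengths improve the residual exponent, or the Hölder rate when $\lambda\le 1/2$, and that bounded step lengths attain only half of these exponents.

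**Keywords.** CQ algorithm, split feasibility problem, self-adaptive step length, convergence rate.

Mathematics Subject Classification (2020): 65K10, 90C25, 90C30

## 1 Introduction

Given an $M\times N$ matrix $A$ and closed convex sets $C\subseteq R^N$ and $Q\subseteq R^M$, the split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of

$$C^*=\{x\in C \mid Ax\in Q\}. \tag{1.1}$$

Throughout, $C^*$ is nonempty and $C$, $Q$ are the zero sublevel sets of convex functions $c$, $q$. We measure infeasibility by the residual

$$r(x)=\max\{0,\ c(x),\ q(Ax)\}. \tag{1.2}$$

Byrne's CQ algorithm [4] is the iteration $x^{k+1}=P_C[x^k-\alpha A^T(I-P_Q)Ax^k]$ with $0<\alpha<2/\|A\|^2$. Yang [18], using an idea of Fukushima [9], projected instead onto halfspaces obtained by linearizing $c$ and $q$. Qu and Xiu [16] removed the need to know $\|A\|$ by a line search. Li [13] added optimal correction and extension steps, and adopted from [11, 12] a self-adaptive rule that can enlarge the prediction step length $\alpha_k$ as well as reduce it. The main result of [13], Theorem 4.1, states that both resulting methods converge to a solution if $\inf\alpha_k>0$. It gives no rate.

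Later papers treated Hilbert spaces and other step lengths [8, 10, 14]. Linear convergence of CQ-type methods is known under bounded linear regularity and related conditions [5, 17]. Sublinear bounds for proximity functions appear in the recent papers [7, 19].

Without regularity, the standard Fejér argument gives $\sum r(x^k)^2<\infty$, and so $\min_{j\le k}r(x^j)=o(k^{-1/2})$. Under a Hölder error bound

$$\operatorname{dist}(x,C^*)\le\kappa\, r(x)^\lambda,\qquad 0<\lambda<1, \tag{1.3}$$

the argument of Borwein, Li and Yao [3] and Borwein, Li and Tam [2] gives the rate $O(k^{-\lambda/(2-2\lambda)})$ for the iterates. We know of no better rates for the methods of [13].

We show that both exponents double when $c$ and $q$ have locally Lipschitz gradients, $c$ is negative somewhere, and $\alpha_k$ is chosen by the self-adaptive rule of [13] or by an explicit formula introduced below. The best residual is then $o(1/k)$, and under (1.3) the iterates converge at the rate $O(k^{-\lambda/(1-\lambda)})$.

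The reason is geometric. Suppose that the two linearized constraints meet at a small angle $\theta$ and that the iterate is very close to the boundary of $C$. The line search test then accepts step lengths of order $1/\theta$. The method slides along the boundary by a distance comparable to the residual, whereas a bounded step length moves it only about $\theta$ times as far. The main work is to show that the iteration either settles into this sliding motion or converges fast for another reason.

These results concern the relaxed CQ iteration itself, which uses no momentum and stores no earlier halfspaces. Methods with momentum lie outside this class. With exact projections they give $\operatorname{dist}(Ax^k,Q)=O(1/k)$ [1], and for smooth data they can reach $r(x^k)=O(1/k^2)$ [15, Section 2.3]. For the methods of [13] we prove that the exponent $1$ is the best possible.

Section 2 collects notation and assumptions. Section 3 states the methods and the step length rules and analyzes one iteration. The rates are proved in Section 4 and their sharpness in Section 5. Section 6 concludes.

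## 2 Preliminaries

Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The projection onto a nonempty closed convex set $\Omega$ satisfies, for all $x,y$ and all $z\in\Omega$,

$$\langle x-P_\Omega x,\ z-P_\Omega x\rangle\le0, \tag{2.1}$$

$$\|(I-P_\Omega)x-(I-P_\Omega)y\|^2\le\langle (I-P_\Omega)x-(I-P_\Omega)y,\ x-y\rangle, \tag{2.2}$$

$$\|P_\Omega x-z\|^2\le\|x-z\|^2-\|x-P_\Omega x\|^2. \tag{2.3}$$

The first two assumptions below are those of [13] and are always in force. The third is used only where stated.

(H1) $C=\{x\mid c(x)\le0\}$ and $Q=\{y\mid q(y)\le0\}$, where $c:R^N\to R$ and $q:R^M\to R$ are convex.

(H2) At each iterate $x^k$, subgradients $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$ are available.

(H3) The functions $c$ and $q$ have locally Lipschitz gradients, and $c(\hat x)<0$ for some $\hat x$.

Assumption (H3) does not involve $A$. In particular, $C$ and $A^{-1}Q$ may touch to arbitrarily high order.

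Define

$$C_k=\{z\mid c(x^k)+\langle\xi^k,z-x^k\rangle\le0\},\qquad Q_k=\{y\mid q(Ax^k)+\langle\eta^k,y-Ax^k\rangle\le0\},$$

$$F_k(z)=A^T(I-P_{Q_k})Az,\qquad V_k=\operatorname{dist}(Ax^k,Q_k).$$

Then $C\subseteq C_k$, $Q\subseteq Q_k$, and

$$c(x^k)_+=\|\xi^k\|\operatorname{dist}(x^k,C_k),\qquad q(Ax^k)_+=\|\eta^k\|V_k. \tag{2.4}$$

If $A^T\eta^k=0$, then $F_k\equiv0$ and we put $L_k=0$. Otherwise we put

$$L_k=\frac{\|A^T\eta^k\|^2}{\|\eta^k\|^2},\qquad b_k=\frac{A^T\eta^k}{\|A^T\eta^k\|},\qquad v_k=\frac{q(Ax^k)}{\|A^T\eta^k\|}.$$

The formula for the projection onto a halfspace gives

$$F_k(z)=L_k\,(v_k+\langle b_k,z-x^k\rangle)_+\,b_k,\qquad V_k^2=L_k(v_k)_+^2. \tag{2.5}$$

In both cases $F_k$ is Lipschitz with constant $L_k\le\|A\|^2$. When $L_k>0$ and $\xi^k\ne0$, we also define

$$a_k=\frac{\xi^k}{\|\xi^k\|},\qquad u_k=\frac{c(x^k)}{\|\xi^k\|},\qquad \cos\theta_k=-\langle a_k,b_k\rangle,\quad\theta_k\in[0,\pi].$$

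**Lemma 2.1.** *Let $E_k$ decrease to $0$ and put $D_k=E_k^2-E_{k+1}^2$. Let $Z_k\ge0$ satisfy $Z_{k+1}\le\vartheta Z_k+K(D_k+D_{k+1})$ for all large $k$, where $0<\vartheta<1$. Then $\sum_{k\ge2n}Z_k=O(E_n^2+\vartheta^n)$.*

**Proof:** The recursion shows that $\{Z_k\}$ is bounded. Iterating it from a large index $n$ and summing gives $\sum_{k\ge2n}Z_k\le(\vartheta^nZ_n+2KE_n^2)/(1-\vartheta)$. □

## 3 Improved relaxed CQ methods and their step lengths

We state the two methods of [13] together, with stopping tolerance zero.

**Algorithms 1 and 2.** Fix $x^0\in R^N$, $\mu\in(0,1)$, and relaxation factors $\delta_k\in[\delta_L,\delta_U]\subset(0,2)$ and $\gamma_k\in[\gamma_L,\gamma_U]\subset(0,2)$.

Step 1. Prediction: If $x^k\in C^*$, stop; the sequence is then regarded as constant. Otherwise take $\alpha_k>0$ for which

$$x_{\rm I}^k=P_{C_k}[x^k-\alpha_kF_k(x^k)] \tag{3.1}$$

satisfies

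$$R_k(\alpha_k):=\frac{\alpha_k\|F_k(x^k)-F_k(x_{\rm I}^k)\|}{\|x^k-x_{\rm I}^k\|}\le\mu. \tag{3.2}$$

Step 2. Correction: With $e^k=x^k-x_{\rm I}^k$ and $d^k=e^k-\alpha_k[F_k(x^k)-F_k(x_{\rm I}^k)]$, set

$$x_{\rm II}^k=P_{C_k}[x^k-\beta_k\alpha_kF_k(x_{\rm I}^k)],\qquad \beta_k=\delta_k\beta_k^*,\qquad\beta_k^*=\frac{\langle e^k,d^k\rangle}{\|d^k\|^2}.$$

Step 3. Extension: Set $x^{k+1}=P_{C_k}[x^k-\rho_k(x^k-x_{\rm II}^k)]$. Algorithm 1 uses $\rho_k=1$. Algorithm 2 uses $\rho_k=\gamma_k\rho_k^*$, where

$$\rho_k^*=\frac{\|x^k-x_{\rm II}^k\|^2+\beta_k\alpha_k\langle x_{\rm II}^k-x_{\rm I}^k,F_k(x_{\rm I}^k)\rangle}{\|x^k-x_{\rm II}^k\|^2}.$$

We call step lengths satisfying (3.2) *admissible*.

**Remark 3.1.** If $x^k\notin C^*$, then $R_k(\alpha)$ is defined for every $\alpha>0$. Indeed, suppose $x_{\rm I}^k=x^k$. Then $x^k\in C_k$, and (2.1) and (2.2) give $V_k^2\le\langle F_k(x^k),x^k-x^*\rangle\le0$ for $x^*\in C^*$. By (2.4), $x^k\in C^*$. Note also that $R_k(\alpha)\le\alpha L_k$.

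We study two ways of choosing $\alpha_k$.

**Rule S (self-adaptive).** Fix $\zeta\in(0,1)$, $\nu\in(0,\mu)$, $\omega>1$ and $\hat\alpha_0>0$. At iteration $k$, start from $\alpha=\hat\alpha_k$. While $R_k(\alpha)>\mu$, reject $\alpha$ and replace it by $\zeta\alpha\min\{1,1/R_k(\alpha)\}$. Let $\alpha_k$ be the accepted value. Then choose any $\hat\alpha_{k+1}\ge\alpha_k$, subject to $\hat\alpha_{k+1}\ge\omega\alpha_k$ if $R_k(\alpha_k)\le\nu$.

**Rule E (explicit).** If $\xi^k\ne0$, $L_k>0$, $v_k>0$, $0<\theta_k<\pi/2$ and $|u_k|\le\frac\mu2v_k\sin\theta_k$, take

$$\alpha_k=\frac{\mu}{2L_k\sin\theta_k}.$$

Otherwise take $\alpha_k=\mu/L_k$, or $\alpha_k=1$ if $L_k=0$.

**Remark 3.2.** The scheme of [13, Remark 3.2] has $\zeta=0.9\mu$ and enlarges the step to $0.9\mu\alpha_k/R_k(\alpha_k)$ when $R_k(\alpha_k)\le\nu$. It is an instance of Rule S with $\omega=0.9\mu/\nu$ whenever $\nu<0.9\mu$. This covers the values $\mu=0.9$, $\nu=0.4$ used there. That formula is undefined when $R_k(\alpha_k)=0$, in which case one may take $\omega\alpha_k$.

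The lower bound for $\Phi$ in the next proof is from [12, 13]. We keep a co-coercivity term that is discarded in [13]; such a term is also exploited in [8].

**Lemma 3.1.** *There are constants $\tau>0$ and $0<\rho_L\le1\le\rho_U$, depending only on $\mu,\delta_L,\delta_U,\gamma_L,\gamma_U$, such that every admissible step satisfies*

$$\beta_k\ge\delta_L/2,\qquad\rho_L\le\rho_k\le\rho_U,\qquad\|x^k-x_{\rm II}^k\|\ge\tau\|e^k\|,\qquad\|x^{k+1}-x^k\|\le2\|e^k\|, \tag{3.3}$$

*and, for all $x^*\in C^*$,*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tau\big(\|e^k\|^2+\alpha_kV_k^2\big). \tag{3.4}$$

**Proof:** Drop the index $k$, and write $y=x_{\rm I}$ and $g=x-x_{\rm II}$. By (3.2), $\|e-d\|\le\mu\|e\|$. Hence $\langle e,d\rangle\ge(1-\mu)\|e\|^2$ and $2\langle e,d\rangle\ge\|d\|^2$, so $\beta^*\ge1/2$. Put

$$\Phi=\|g\|^2+2\beta\alpha\langle x_{\rm II}-y,F(y)\rangle.$$

Apply (2.1) to the projection defining $y$, with test point $x_{\rm II}$. Apply it also to the projection defining $x_{\rm II}$, with test point $y$. Since $x_{\rm II}-y=e-g$, we get

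$$\beta\langle d,e-g\rangle\le\beta\alpha\langle x_{\rm II}-y,F(y)\rangle\le\langle g,e-g\rangle.$$

With $\tau_0=\delta_L(2-\delta_U)(1-\mu)/2$, the left inequality yields

$$\Phi\ge2\beta\langle e,d\rangle-\beta^2\|d\|^2=\delta(2-\delta)\beta^*\langle e,d\rangle\ge\tau_0\|e\|^2.$$

The right inequality yields $\Phi+\|g\|^2\le2\langle g,e\rangle$. Therefore

$$\|g\|\ge\frac{\tau_0}{2}\|e\|,\qquad \frac12\le\rho^*=\frac{\Phi+\|g\|^2}{2\|g\|^2}\le\frac2{\tau_0}.$$

This proves the first three parts of (3.3).

For $z\in C_k$ put $\Gamma(z)=2\beta\alpha\langle y-z,F(y)\rangle$. By (2.3), $\|x_{\rm II}-z\|^2\le\|x-z\|^2-\Phi-\Gamma(z)$. Equivalently, $2\langle x-z,g\rangle\ge2\rho^*\|g\|^2+\Gamma(z)$. Thus

$$\|x^{k+1}-z\|^2\le\|x-\rho g-z\|^2\le\|x-z\|^2-\rho(2\rho^*-\rho)\|g\|^2-\rho\Gamma(z). \tag{3.5}$$

For $\rho=1$ the quantity $\rho(2\rho^*-\rho)\|g\|^2$ equals $\Phi$. For $\rho=\gamma\rho^*$ it is at least $\gamma(2-\gamma)\Phi$, because $(\rho^*)^2\ge2\rho^*-1$. Taking $z=y$ gives $\|x^{k+1}-y\|\le\|e\|$, which implies the last part of (3.3).

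Now take $z=x^*$ and let $W=\operatorname{dist}(Ay,Q_k)$. By (2.2) and (3.2),

$$\Gamma(x^*)\ge2\beta\alpha W^2,\qquad\alpha(V-W)^2\le\alpha\langle F(x)-F(y),e\rangle\le\|e\|^2.$$

So $\alpha V^2\le2\alpha W^2+2\|e\|^2$, and (3.4) follows from (3.5). □

By (2.5), an iteration moves only in the directions $a_k$ and $b_k$. The next lemma describes this planar motion. We again omit the index $k$.

**Lemma 3.2.** *Suppose that $x\notin C^*$, $\xi\ne0$, $L>0$ and $0\le\theta\le\pi/2$. Write $b=-\cos\theta\,a+\sin\theta\,t$, where $t$ is a unit vector orthogonal to $a$ (take $t=0$ if $\theta=0$). For $\alpha>0$ put*

$$m=\alpha L,\qquad\ell=mv_+\sin\theta,\qquad w=(v-\langle b,e\rangle)_+.$$

*(i) We have $e=e_aa+\ell t$ with $e_a=\max\{u,-mv_+\cos\theta\}$. In particular, $|e_a|\le|u|$ and $e_a\le u_+$.*

*(ii) If $v>0$ and $\theta>0$, then $R(\alpha)\le m\sin\theta+|u|/(v\sin\theta)$.*

*(iii) If $\alpha$ is admissible and $\sin\theta<1/2$, then $\|e\|\le2|u|+2v_++u_+/\sin\theta$. The last term is omitted when $\theta=0$.*

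*(iv) If $\alpha$ is admissible, then*

$$x^{k+1}-x=(u'-u)\,a-\rho\beta mw\sin\theta\;t,\qquad u'=\min\big\{0,\ u+\rho\min\{-u,\ \beta mw\cos\theta\}\big\},$$

*and $|u'-u|\le\rho_U|u|$.*

**Proof:** Call $u+\langle a,z-x\rangle$ the height of a point $z$. The projection onto $C_k$ replaces a positive height by $0$ and preserves the component orthogonal to $a$. By (2.5), $\alpha F(x)=mv_+b$ and $\alpha F(x_{\rm I})=mwb$. Applying this description to the three projections gives (i) and (iv), with $u'$ the height of $x^{k+1}$.

We also have

$$R(\alpha)=\frac{m|v_+-w|}{\|e\|},\qquad\langle b,e\rangle=\ell\sin\theta-e_a\cos\theta.$$

Part (ii) follows from $|v_+-w|\le\ell\sin\theta+|u|$ and $\|e\|\ge\ell$.

Part (iii) is clear if $\ell\le|u|$. Otherwise $v>0$, $\theta>0$ and $\|e\|\le2\ell$. Admissibility then gives $|v-w|\le\|e\|/m\le2v\sin\theta<v$. Hence $w>0$, and

$$\ell\sin\theta-u_+\le\langle b,e\rangle=v-w\le2v\sin\theta.$$

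Since $\|e\|\le|u|+\ell$, part (iii) follows. □

**Lemma 3.3.** *Rules S and E produce admissible step lengths with $\inf\alpha_k>0$. Under Rule S, $\alpha_kL_k\ge\zeta\mu$ whenever a trial value is rejected at iteration $k$. Under Rule E, $\alpha_kL_k\ge\mu/2$ whenever $L_k>0$.*

**Proof:** The loop in Rule S terminates because $R_k(\alpha)\le\alpha L_k$. If $\alpha$ is the last rejected value, the same bound gives $\alpha_kL_k\ge\zeta\min\{R_k(\alpha),1\}\ge\zeta\mu$. If no value is rejected, the step length does not decrease.

Rule E is admissible by Lemma 3.2(ii) in its first branch, and by $R_k(\alpha)\le\alpha L_k$ otherwise. Its lower bound is immediate. Since $L_k\le\|A\|^2$, both rules have $\inf\alpha_k>0$. □

## 4 Convergence

Inequality (3.4) recovers [13, Theorem 4.1] under a weaker condition on the step lengths.

**Theorem 4.1.** *Assume (H1), (H2) and $C^*\ne\emptyset$. If the step lengths are admissible and $\sum\alpha_k=\infty$, then Algorithms 1 and 2 converge to a point of $C^*$.*

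**Proof:** By (3.4), $\{x^k\}$ is bounded, $e^k\to0$ and $\liminf V_k=0$. Subgradients of a finite convex function are bounded on bounded sets, and $\operatorname{dist}(x^k,C_k)\le\|e^k\|$. So (2.4) gives $\liminf r(x^k)=0$, and some cluster point lies in $C^*$. By (3.4), the whole sequence converges to it. □

Our main result is the following.

**Theorem 4.2.** *Assume (H1)–(H3) and $C^*\ne\emptyset$. Let $\{x^k\}$ be generated by Algorithm 1 or 2 with Rule S or Rule E. Then $x^k$ converges to a point $x^\infty\in C^*$, and the following hold.*

*(a) $\min_{j\le k}r(x^j)=o(1/k)$.*

*(b) If (1.3) holds near $x^\infty$, then $\|x^k-x^\infty\|=O(k^{-\lambda/(1-\lambda)})$.*

*(c) If Rule E is used and $q(A\check x)<0$ for some $\check x\in R^N$, not necessarily in $C$, then $r(x^k)=o(1/k)$.*

**Proof:** Convergence follows from Lemma 3.3 and Theorem 4.1. We may assume that no iterate is a solution. Put $h=q\circ A$ and

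$$c_k=c(x^k),\qquad h_k=h(x^k),\qquad r_k=r(x^k)>0,$$

$$s_k=\|x^{k+1}-x^k\|,\qquad E_k=\|x^k-x^\infty\|,\qquad D_k=E_k^2-E_{k+1}^2.$$

All estimates below are for sufficiently large $k$ and $n$. The constants $K>0$ and $\vartheta\in(0,1)$ do not depend on $k$ or $n$, and may change from line to line.

Lemma 3.1 gives

$$E_{k+1}\le E_k\le2\operatorname{dist}(x^k,C^*),\qquad s_k^2+\alpha_kV_k^2\le KD_k. \tag{4.1}$$

Here we used $\|x^\infty-x^*\|\le\|x^k-x^*\|$ for $x^*\in C^*$. Since $x^{k+1}\in C_k$ and $\nabla c$ is locally Lipschitz,

$$(c_{k+1})_+\le Ks_k^2. \tag{4.2}$$

We shall prove that

$$\varepsilon_n:=\min_{2n<k\le4n}r_k\le K\Big(\frac{E_n}{n}+\vartheta^n\Big). \tag{4.3}$$

This implies (a), because $E_n\to0$.

It also implies (b). By (1.3) and (4.1), $E_{4n}\le2\kappa\varepsilon_n^\lambda$. So the numbers $Y_n=n^{\lambda/(1-\lambda)}E_n$ satisfy $Y_{4n}\le K(Y_n+1)^\lambda$. As $\lambda<1$, they are bounded along the powers of $4$. The monotonicity of $E_k$ then gives (b).

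We prove (4.3) and (c) in three cases.

**Case 1: some $z$ has $c(z)<0$ and $h(z)<0$.** Let $-\chi=\max\{c(z),h(z)\}$. By convexity, $x^k+\frac{r_k}{r_k+\chi}(z-x^k)\in C^*$. Hence $\operatorname{dist}(x^k,C^*)\le Kr_k$. By (2.4) and $\inf\alpha_k>0$, we have $r_k^2\le K(\|e^k\|^2+\alpha_kV_k^2)$. Taking $x^*=P_{C^*}x^k$ in (3.4) shows that $\operatorname{dist}(x^k,C^*)$ decays geometrically. Since $r$ is locally Lipschitz, $r_k\le K\vartheta^k$. This proves (4.3) and (c).

Outside Case 1, the point $x^\infty$ minimizes $\max\{c,h\}$ with value $0$. So there are multipliers $\pi_1,\pi_2\ge0$, not both zero, such that

$$\pi_1\nabla c(x^\infty)+\pi_2\nabla h(x^\infty)=0,\qquad\pi_1c(x^\infty)=\pi_2h(x^\infty)=0.$$

The Slater point in (H3) rules out $\pi_2=0$. Hence $h(x^\infty)=0$, and one of the next two cases occurs.

**Case 2: $h(x^\infty)=0$ and $\nabla h(x^\infty)=0$.** Here $h\ge0$, so this case cannot occur in (c). Let $\Lambda$ be a Lipschitz constant of $\nabla h$ near $x^\infty$. Then

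$$0\le h\big(x^k-\nabla h(x^k)/\Lambda\big)\le h_k-\|\nabla h(x^k)\|^2/(2\Lambda),$$

and therefore

$$\|A^T\eta^k\|^2=\|\nabla h(x^k)\|^2\le Kh_k. \tag{4.4}$$

Suppose first that Rule E is used. If $L_k=0$, then $x^k$ minimizes $h$ and $h_k=0$. Otherwise (4.4), (2.5) and Lemma 3.3 give $h_k\le Kv_k^2\le K\alpha_kV_k^2\le KD_k$.

Suppose next that $\nabla q(Ax^\infty)=0$. The argument for (4.4), applied to $q$, gives $\|\eta^k\|^2\le Kh_k$. By (2.4), again $h_k\le KV_k^2\le KD_k$.

It remains to treat Rule S with $\nabla q(Ax^\infty)\ne0$. Then $L_k\le Kh_k$ by (4.4). There are three possibilities:

- A value is rejected at iteration $k+1$. Then $1/\alpha_{k+1}\le L_{k+1}/(\zeta\mu)$.
- No value is rejected and $R_k(\alpha_k)>\nu$. Then $1/\alpha_{k+1}\le1/\alpha_k\le L_k/\nu$.
- No value is rejected and $R_k(\alpha_k)\le\nu$. Then $1/\alpha_{k+1}\le1/(\omega\alpha_k)$.

So $Z_k=1/\alpha_k$ satisfies $Z_{k+1}\le Z_k/\omega+K(h_k+h_{k+1})$. For any $\epsilon>0$, (2.4) and (4.1) give

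$$h_k\le\epsilon Z_k+\frac{\alpha_kh_k^2}{4\epsilon}\le\epsilon Z_k+\frac K\epsilon D_k.$$

Substituting this with a small fixed $\epsilon$ yields $Z_{k+1}\le\vartheta Z_k+K(D_k+D_{k+1})$, so Lemma 2.1 applies.

In all three situations $\sum_{k>2n}h_k\le K(E_n^2+\vartheta^n)$. By (4.1) and (4.2), the same bound holds for $\sum_{k>2n}(c_k)_+$. This proves (4.3).

**Case 3: $c(x^\infty)=h(x^\infty)=0$, and the two gradients at $x^\infty$ are nonzero and point in opposite directions.**

Multiplying $c$ and $q$ by positive constants leaves the iteration unchanged and changes $r$ only within constant factors. So we may assume that both gradients are unit vectors. Then the convex function $\varphi=c+h$ satisfies $\varphi(x^\infty)=0$ and $\nabla\varphi(x^\infty)=0$. With $\varphi_k=\varphi(x^k)$, it follows that

$$\varphi_k\ge0,\qquad r_k=\max\{|c_k|,|h_k|\}\le\varphi_k+|c_k|,\qquad|\varphi_{k+1}-\varphi_k|=o(s_k). \tag{4.5}$$

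Moreover, $\theta_k\to0$, $u_k=(1+o(1))c_k$ and $v_k=(1+o(1))h_k$. The sequence $L_k$ has a positive limit, so $m_k=\alpha_kL_k$ is bounded away from $0$. We use the notation of Lemma 3.2.

*Step 1: three estimates.* By convexity, $c_{k+1}\ge\|\xi^k\|u_k'$. If $u_k\ge0$, Lemma 3.2(iv) gives $u_k'\ge-\rho_Uu_k$.

Suppose $u_k<0$. Then $v_k\ge|u_k|/2$, because $\varphi_k\ge0$. Also $x^k\in C_k$. Nonexpansiveness of $P_{C_k}$, (3.3) and Lemma 3.2(i) give

$$\beta_km_kw_k\ge\|x^k-x_{\rm II}^k\|\ge\tau\|e^k\|\ge\tau\min\{|u_k|,\ m_kv_k\cos\theta_k\}\ge|u_k|/K.$$

By Lemma 3.2(iv), $u_k'\ge-\vartheta_0|u_k|$ for a fixed $\vartheta_0\in(0,1)$.

In both situations $(c_{k+1})_-\le\vartheta_0(c_k)_-+\rho_U(c_k)_+$. Define $U_k=(c_k)_-+(\rho_U/\vartheta_0)(c_k)_+$. With (4.2) we obtain the first estimate,

$$|c_k|\le U_k\le K|c_k|,\qquad U_{k+1}\le\vartheta_0U_k+Ks_k^2. \tag{4.6}$$

The second estimate follows from (3.3) and Lemma 3.2(iii):

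$$s_k\le9r_k+\frac{9(c_k)_+}{\sin\theta_k}. \tag{4.7}$$

The last term is omitted if $\theta_k=0$. It can also be omitted under Rule E, since then $\ell_k\le(v_k)_+$.

For the third estimate, note that $x^\infty$ satisfies both linearized constraints. That is, $u_k\le\langle a_k,x^k-x^\infty\rangle$ and $v_k\le\langle b_k,x^k-x^\infty\rangle$. Multiplying the first by $\cos\theta_k$ and adding gives $u_k\cos\theta_k+v_k\le E_k\sin\theta_k$. If $U_k\le\varphi_k/2$, the left side is $(1+o(1))\varphi_k$. Hence

$$U_k\le\frac{\varphi_k}2\quad\Longrightarrow\quad\frac{\varphi_k}{2}\le r_k=h_k\le\frac{3\varphi_k}2\quad\text{and}\quad\sin\theta_k\ge\frac{\varphi_k}{2E_k}>0. \tag{4.8}$$

*Step 2: sliding persists.* Call an index $k$ *sliding* if $U_k\le\varphi_k/2$ and $s_k\le27\varphi_k$. Let $k$ be large and sliding. By (4.5), $\varphi_{k+1}=(1+o(1))\varphi_k$. By (4.6),

$$U_{k+1}\le\vartheta_0\varphi_k/2+K\varphi_k^2\le\varphi_{k+1}/2.$$

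Now (4.2) and (4.8) give $(c_{k+1})_+/\sin\theta_{k+1}\le KE_{k+1}\varphi_{k+1}$. So (4.7) yields $s_{k+1}\le(27/2+o(1))\varphi_{k+1}$, and $k+1$ is sliding. Consequently, either every large index is sliding or no large index is.

*Step 3: every large index is sliding.* Dividing the recursion in (4.6) by $\varphi_{k+1}^2=(1+o(1))\varphi_k^2$ shows that $U_k/\varphi_k^2$ is bounded. Together with (4.8), this gives

$$v_k=(1+o(1))r_k,\qquad|u_k|=O(r_k^2),\qquad s_k=O(r_k),\qquad r_k=o(\sin\theta_k). \tag{4.9}$$

In particular, $|u_k|=o(v_k\sin\theta_k)$.

We claim that $\sigma_k=m_k\sin\theta_k$ is bounded away from $0$. Under Rule E the first branch is taken, so $\sigma_k=\mu/2$.

Under Rule S, put $\psi_k=L_k\sin\theta_k$. The quantity $\sin\theta_k=\|b_k-\langle a_k,b_k\rangle a_k\|$ is a Lipschitz function of $x^k$ near $x^\infty$. By (4.9), $s_k=o(\sin\theta_k)$, so $\psi_{k+1}/\psi_k\to1$. Lemma 3.2(ii) gives

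$$R_k(\alpha)\le\alpha\psi_k+o(1)\qquad\text{uniformly in }\alpha>0.$$

Suppose that a value is rejected at iteration $k+1$, and let $\alpha$ be the last one. Then $\alpha\psi_{k+1}\ge R_{k+1}(\alpha)/2$, so $\sigma_{k+1}\ge\zeta\mu/2$.

Suppose that no value is rejected. If $\sigma_k\le\nu/2$, then $R_k(\alpha_k)\le\nu$, so $\sigma_{k+1}\ge\omega(1+o(1))\sigma_k\ge\sigma_k$. If $\sigma_k>\nu/2$, then $\sigma_{k+1}\ge(1+o(1))\sigma_k\ge\nu/4$.

Thus $\sigma_{k+1}\ge\min\{\sigma_k,\nu/4,\zeta\mu/2\}$, which proves the claim.

By Lemma 3.2(iii) and (4.9), $\|e^k\|=O(r_k)$. Hence $|\langle b_k,e^k\rangle|\le\|e^k\|\sin\theta_k+|u_k|=o(r_k)$, and so $w_k=(1+o(1))r_k$. Lemma 3.2(iv) now gives

$$\langle b_k,x^{k+1}-x^k\rangle\le-\rho_k\beta_k\sigma_kw_k\sin\theta_k+\rho_U|u_k|\le-\frac{r_k\sin\theta_k}{K}+O(r_k^2).$$

Recall that $r_k=h_k$, that $\nabla h$ is locally Lipschitz, and that $s_k^2=O(r_k^2)=o(r_k\sin\theta_k)$. Using also (4.8), we obtain

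$$r_{k+1}\le r_k-\frac{r_k\sin\theta_k}{K}\le r_k-\frac{r_k^2}{3KE_k}.$$

It follows that $1/r_{k+1}\ge1/r_k+1/(3KE_k)$. Summing from $\lfloor k/2\rfloor$ to $k-1$ gives $r_k=O(E_{\lfloor k/2\rfloor}/k)$. This proves (4.3) and (c).

*Step 4: no large index is sliding.* Every large index is then of one of two types:

- Type I: $U_k>\varphi_k/2$. Here $r_k\le3U_k$ by (4.5).
- Type II: $U_k\le\varphi_k/2$ and $s_k>27\varphi_k$. Here $s_k>18r_k$ by (4.8).

Under Rule E we have $s_k\le9r_k$, so only Type I occurs. Then (4.6) gives $U_{k+1}\le(\vartheta_0+o(1))U_k$. Hence $r_k\le K\vartheta^k$, which proves (4.3) for this rule and completes the proof of (c).

Under Rule S, consider an index of Type II. By (4.7) and (4.2),

$$s_k\sin\theta_k\le18(c_k)_+\le Ks_{k-1}^2.$$

Also $\ell_k\ge\|e^k\|-|u_k|\ge s_k/2-\varphi_k\ge s_k/4$, and $v_k\ge r_k/2$. By (2.5), $\alpha_kV_k^2=m_kv_k^2=\ell_kv_k/\sin\theta_k$. So (4.1) gives

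$$r_k\,\frac{s_k^2}{s_{k-1}^2}\le KD_k\qquad\text{for indices of Type II}. \tag{4.10}$$

Fix a large $n$ and write $\varepsilon=\varepsilon_n\in(0,1)$. Truncate the steps by setting

$$\bar s_k=\min\{\sqrt\varepsilon,\ \max\{\varepsilon,s_k\}\}\in[\varepsilon,\sqrt\varepsilon].$$

We claim that

$$\frac{\bar s_k}{\bar s_{k-1}}\le\frac14+K\,\frac{U_k+D_k}{\varepsilon}\qquad(2n<k\le4n). \tag{4.11}$$

There are three possibilities, and in each of them $r_k\ge\varepsilon$.

- Type I with $c_k>0$. Then $\varepsilon\le3U_k\le Ks_{k-1}^2$ by (4.6) and (4.2). So $\bar s_{k-1}\ge\sqrt\varepsilon/K$, and the ratio is at most $K\le3KU_k/\varepsilon$.
- Type I with $c_k\le0$. Then $\bar s_k\le9r_k\le27U_k$ by (4.7), while $\bar s_{k-1}\ge\varepsilon$.
- Type II. Then $\bar s_k\le s_k$ and $\bar s_{k-1}\ge\min\{\sqrt\varepsilon,s_{k-1}\}$. By (4.1) and (4.10), the square of the ratio is at most $KD_k/\varepsilon$. Now use $T\le1/4+T^2$.

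This proves (4.11).

The product of these $2n$ ratios is $\bar s_{4n}/\bar s_{2n}\ge\sqrt\varepsilon$. By (4.6) and (4.1), Lemma 2.1 applies to $U_k$. The inequality between the arithmetic and geometric means therefore gives

$$\varepsilon^{1/(4n)}\le\frac14+K\,\frac{E_n^2+\vartheta^n}{n\varepsilon}.$$

Either $\varepsilon<16^{-n}$, or the left side is at least $1/2$ and $\varepsilon\le4K(E_n^2+\vartheta^n)/n$. Both alternatives imply (4.3). □

## 5 Examples

The first example shows that the exponents in Theorem 4.2 are sharp and that unbounded step lengths are needed to reach them.

**Example 1** (*Smooth sets with high-order contact*). Let $p\ge2$, $N=M=2$, $A=I$, and

$$c(x)=x_2,\qquad q(x)=|x_1|^p-x_2.$$

Both functions are negative somewhere, (H3) holds, and $C^*=\{0\}$. Since $|x_2|\le r(x)$ and $|x_1|^p\le2r(x)$, the bound (1.3) holds near $0$ with $\lambda=1/p$.

Start from $x^0=(z_0,0)$, where $z_0>0$ and $pz_0^{p-1}\le1/4$. Use either algorithm with arbitrary admissible step lengths. Suppose that $x^k=(z_k,0)$ with $0<z_k\le z_0$. Then $u_k=0$, $L_k=1$, $v_k\le z_k^p$ and $\sin\theta_k\le pz_k^{p-1}$. By (3.3) and Lemma 3.2, $x^{k+1}=(z_{k+1},0)$ and

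$$0\le z_k-z_{k+1}\le2\|e^k\|\le\min\{4z_k^p,\ 2p\,\alpha_kz_k^{2p-1}\}\le z_k/2. \tag{5.1}$$

By induction, this holds for all $k$.

If $0\le1-z_{k+1}/z_k\le\min\{1/2,Kz_k^j\}$, then $z_{k+1}^{-j}-z_k^{-j}$ is bounded. Applying this with $j=p-1$ and $j=2p-2$, we obtain the following lower bounds, up to positive constant factors.

Table 1. Lower bounds in Example 1

| Step lengths | Distance to the solution | Best residual |
|---|---|---|
| any admissible sequence | $k^{-1/(p-1)}$ | $k^{-p/(p-1)}$ |
| any bounded admissible sequence | $k^{-1/(2p-2)}$ | $k^{-p/(2p-2)}$ |

Since $1/(p-1)=\lambda/(1-\lambda)$, Rules S and E attain the best possible order for every $\lambda\in(0,1/2]$. Letting $p\to\infty$ shows that no admissible rule improves the exponent $1$ in parts (a) and (c). It also shows that no bounded rule has a residual exponent above $1/2$.

The second row applies to Byrne's CQ algorithm with exact projections as well. Indeed, $P_Q(z,0)=(\tilde z,\tilde z^p)$ with $0<\tilde z<z$ and $z-\tilde z=p\tilde z^{2p-1}$. So its iterates stay on the axis and satisfy $0\le z_k-z_{k+1}\le2pz_k^{2p-1}$.

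**Example 2** (*Smoothness of $q$ cannot be dropped*). Let $p\ge2$, $N=M=2$, $A=I$, $c\equiv-1$ and $q(x)=|x_1|^p+|x_2|$. Always select a subgradient of $q$ whose second component is $\pm1$. Start from $(z_0,0)$ with $z_0>0$ small, and use any admissible step lengths with $\inf\alpha_k>0$.

Here $C_k=R^2$ and $R_k(\alpha)=\min\{\alpha,1\}$, so $\alpha_k\le\mu$. Direct substitution gives $\beta_k^*=1/(1-\alpha_k)$ and $\rho_k^*=1/\delta_k$. Hence

$$x^{k+1}=x^k-\pi_k\,r(x^k)\,\eta^k,$$

where $\pi_k=\delta_k\alpha_k/\|\eta^k\|^2$ for Algorithm 1 and $\pi_k=\gamma_k\alpha_k/\|\eta^k\|^2$ for Algorithm 2. By (3.4), $\|x^k\|\le z_0$, so $\pi_k$ stays in a compact subinterval of $(0,2)$.

Writing $x^k=(z_k,y_k)$, we get, for some $\vartheta<1$,

$$z_{k+1}=z_k\big(1-p\pi_kr(x^k)z_k^{p-2}\big)>0,\qquad|y_{k+1}|\le\vartheta|y_k|+2z_k^p.$$

By Theorem 4.1, $r(x^k)\to0$, so $z_{k+1}/z_k\to1$. The second recursion then gives $|y_k|=O(z_k^p)$, and the first gives $z_k-z_{k+1}=O(z_k^{2p-1})$. As in Example 1, the best residual is at least a positive multiple of $k^{-p/(2p-2)}$. Thus under (H1) and (H2) alone, no residual exponent above $1/2$ holds for these step lengths.

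## 6 Conclusions

For solvable problems in which $c$ and $q$ have locally Lipschitz gradients and $c$ has a Slater point, the self-adaptive step length doubles the convergence exponents of the methods of [13]. The best residual is $o(1/k)$, and under a Hölder error bound the iterates converge at the rate $O(k^{-\lambda/(1-\lambda)})$. Among all admissible step lengths, the first exponent is optimal, and so is the second when $\lambda\le1/2$. Rule E attains the same rates without a line search.

The estimates are asymptotic, with constants depending on the problem and the trajectory. The residual bound at the last iterate is proved for Rule E when each constraint is strictly feasible on its own. We have not determined whether it always holds for Rule S, or whether the Slater point for $c$ can be dispensed with.

## References

[1] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM Journal on Imaging Sciences **2** (2009) 183-202.

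[2] J. M. Borwein, G. Li, M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM Journal on Optimization **27** (2017) 1-33.

[3] J. M. Borwein, G. Li, L. Yao, *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets*, SIAM Journal on Optimization **24** (2014) 498-527.

[4] C. L. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002) 441-453.

[5] A. Cegielski, S. Reich, R. Zalas, *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, Optimization **69** (2020) 605-636.

[6] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numerical Algorithms **8** (1994) 221-239.

[7] S. Dey, A. Gibali, S. Reich, *A unified Bregman projection framework for solving multi-split multiple-set implicit convex feasibility problems*, arXiv:2611.28431 (2026).

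[8] Q. L. Dong, Y. C. Tang, Y. J. Cho, Th. M. Rassias, *"Optimal" choice of the step length of the projection and contraction methods for solving the split feasibility problem*, Journal of Global Optimization **71** (2018) 341-360.

[9] M. Fukushima, *A relaxed projection method for variational inequalities*, Mathematical Programming **35** (1986) 58-70.

[10] A. Gibali, L. W. Liu, Y. C. Tang, *Note on the modified relaxation CQ algorithm for the split feasibility problem*, Optimization Letters **12** (2018) 817-830.

[11] B. S. He, L. Z. Liao, *Improvements of some projection methods for monotone nonlinear variational inequalities*, Journal of Optimization Theory and Applications **112** (2002) 111-128.

[12] B. S. He, X. M. Yuan, J. J. Z. Zhang, *Comparison of two kinds of prediction-correction methods for monotone variational inequalities*, Computational Optimization and Applications **27** (2004) 247-267.

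[13] M. Li, *Improved relaxed CQ methods for solving the split feasibility problem*, Advanced Modeling and Optimization **13**, no. 2 (2011).

[14] G. López, V. Martín-Márquez, F. Wang, H. K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems **28** (2012) 085004.

[15] Y. Nesterov, Introductory Lectures on Convex Optimization (Boston: Kluwer), (2004).

[16] B. Qu, N. H. Xiu, *A note on the CQ algorithm for the split feasibility problem*, Inverse Problems **21** (2005) 1655-1665.

[17] J. Wang, Y. Hu, C. Li, J. C. Yao, *Linear convergence of CQ algorithms and applications in gene regulatory network inference*, Inverse Problems **33** (2017) 055017.

[18] Q. Z. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Problems **20** (2004) 1261-1266.

[19] L. Zhang, H. Chen, H. Wang, H. Zhang, *Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems*, arXiv:2603.29348 (2026).
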